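\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\DualFL}{\texttt{DualFL}}
\newcommand{\OptFL}{\texttt{OptFL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\title{The Exact Limit of Communication Acceleration\\ in Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, including the constant, the smallest worst-case error attainable in $n$ communication rounds of high-dimensional convex federated learning.
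We treat three regimes: nonsmooth strongly convex, smooth strongly convex, and Lipschitz convex.
In the last one, the answer is $GR/(2n+1)$, where $G$ is the Lipschitz constant and $R$ bounds the norm of a solution.
The upper bounds are attained by one algorithm of Peaceman--Rachford type and sharpen the convergence theorems of Park and Xu for \DualFL{}.
The matching lower bounds hold for every randomized protocol, with unlimited local computation and with messages of any length subexponential in the dimension.
For these classes of functions, this answers a question of Arjevani and Shamir on multi-round lower bounds without structural assumptions.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
The subject of this paper is the number of communication rounds needed in \emph{federated learning}~\cite{MMRHA}.
Several clients, each holding a private cost function, cooperate through a server to minimize the average cost.
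Communication is much more expensive than local computation, so one asks how small the error can be after $n$ rounds if the clients may compute as much as they like.

Accelerated rates are known in several regimes.
For smooth strongly convex costs with condition number $\kappa$, \texttt{FedSplit}~\cite{PW} and \texttt{Scaffnew}~\cite{MMSR} need $\mathcal{O}(\sqrt{\kappa}\log(1/\epsilon))$ rounds.
Nonsmooth costs were treated by primal-dual methods in~\cite{LLZ,SBBLM}.
Park and Xu~\cite{PX} covered both cases with one algorithm, \DualFL{}.
Their main theorems bound the squared solution error by $\mathcal{O}(1/n^2)$ for strongly convex costs, and by $\mathcal{O}((1-1/\sqrt{\kappa})^n)$ if the costs are also smooth.

Such rates are usually called optimal because of the lower bounds of Arjevani and Shamir~\cite{AS}.
Those bounds do not match the constants of the upper bounds.
More importantly, they apply only to algorithms whose iterates obey a linear span condition.
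They do not exclude that a client who knows its entire cost function could do much better by sending a different kind of message.
Arjevani and Shamir removed the span condition for a single round and asked for assumption-free lower bounds for multiple rounds~\cite[Section~5]{AS}.

We close both gaps.
We study an algorithm, called \OptFL{}, and prove the following results.
Here $\Delta$ measures the size of a primal-dual solution.
\begin{itemize}
\item For $\mu$-strongly convex costs, the solution error after $n$ rounds is at most $\Delta/(\mu(2n+1))$. For smooth costs, there is a similar closed formula, which decays like $((\sqrt{\kappa}-1)/(\sqrt{\kappa}+1))^n$. Both bounds require asymptotically a quarter of the rounds required by the bounds in~\cite{PX}.
\item In the nonsmooth case, a local primal-dual gap of order $n^{-2-\gamma}$ with $\gamma>0$ preserves the rate. The tolerance in~\cite{PX} is of order $n^{-4-\gamma}$.
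\item For $G$-Lipschitz convex costs, the energy error is at most $GR/(2n+1)$. In this regime, \cite{PX} gives convergence without a rate.
\item In high dimension, no communication protocol improves any of these three error bounds by any fixed factor. This holds for each number of rounds $n\ge1$ and each number of clients $N\ge2$.
\end{itemize}
The last item is the main contribution.
It also shows that a constant factor in the number of rounds was all that could be gained over~\cite{PX} by a dimension-free bound.
To our knowledge, neither the exact minimax errors nor assumption-free lower bounds of the right order were known.
The proof hides a primal-dual solution in a tree of random decoys at each client, in such a way that one round uncovers only one level of the tree.

Section~\ref{Sec:Problem} fixes the problem classes and the communication model.
Section~\ref{Sec:Main} states the algorithm and the results for strongly convex costs, and Section~\ref{Sec:Non_strong} treats the non-strongly convex case.
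Earlier work is compared in Section~\ref{Sec:Comparison}.
The proofs are in Section~\ref{Sec:Math}, and Section~\ref{Sec:Conclusion} lists what remains open.

\section{Problem description}
\label{Sec:Problem}
Let $\Omega=\R^d$ and $N\ge2$.
Client $j$ holds a convex function $f_j\colon\Omega\to\R$, and the problem is
\begin{equation}
\label{FL}
\min_{\theta\in\Omega}\Big\{E(\theta):=\frac1N\sum_{j=1}^N f_j(\theta)\Big\}.
\end{equation}
For $0\le\mu<L\le\infty$, let $\mathcal{F}_{\mu,L}$ consist of the functions $f\colon\Omega\to\R$ such that $f-\frac\mu2\|\cdot\|^2$ is convex and, if $L<\infty$, $f$ has an $L$-Lipschitz gradient.
We put $1/\infty=0$.
If $f\in\mathcal{F}_{\mu,L}$, $\xi\in\partial f(x)$, and $\xi'\in\partial f(x')$, then
\begin{equation}
\label{monotone}
\ip{U-\mu X}{X-U/L}\ge0,\qquad\text{where } X=x-x',\quad U=\xi-\xi'.
\end{equation}
This is strong monotonicity if $L=\infty$; for $L<\infty$, see~\cite[Theorems~2.1.5 and~2.1.12]{Nesterov}.

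Bold letters stand for elements of $\Omega^N$, with the normalized inner product $\ip{\bx}{\bxi}=\frac1N\sum_j\ip{x_j}{\xi_j}$.
We identify $\theta\in\Omega$ with $(\theta,\dots,\theta)$, so that elements with mean zero are orthogonal to $\Omega$.
A \emph{primal-dual solution} of~\eqref{FL} is a pair $(\theta^*,\bzeta^*)$ such that $\zeta_j^*\in\partial f_j(\theta^*)$ for all $j$ and $\sum_j\zeta_j^*=0$.
A point $\theta^*$ minimizes $E$ if and only if it belongs to such a pair.

We consider two classes of problems.
Given $0<\mu<L\le\infty$ and $p_0,q_0,\Delta>0$, the class $\mathcal{S}=\mathcal{S}(\mu,L,p_0,q_0,\Delta)$ consists of the problems with all $f_j\in\mathcal{F}_{\mu,L}$ that have a primal-dual solution satisfying
\begin{equation}
\label{Delta}
p_0^2\|\bzeta^*\|^2+q_0^2\|\theta^*\|^2\le\Delta^2.
\end{equation}
Every problem with all $f_j\in\mathcal{F}_{\mu,L}$ lies in $\mathcal{S}$ for some $\Delta$.
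The weights $p_0$ and $q_0$ balance the heterogeneity at the solution against the initial distance.
The analysis in~\cite{PX} corresponds to $(p_0,q_0)=(1,\mu)$: the left side of~\eqref{Delta} is then the squared norm of the dual solution $\bzeta^*-\mu\theta^*$ used there.
The second class, $\mathcal{L}(G,R)$, consists of the problems with convex $G$-Lipschitz $f_j$ that have a minimizer with $\|\theta^*\|\le R$.

\begin{definition}
\label{Def:protocol}
An \emph{$(n,\ell)$-protocol} has $n$ rounds.
In each round, every client sends a string of $\ell$ bits.
This string is an arbitrary function of the client's input $f_j$, the messages of all clients in earlier rounds, and a common random seed independent of the inputs.
After round $n$, the server outputs $\hat\theta\in\Omega$ as an arbitrary function of all messages and the seed.
\end{definition}

All maps are assumed to be Borel measurable, where convex functions carry the topology of locally uniform convergence.
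A protocol may depend on all parameters of the class.
Some bound on $\ell$ is necessary, since otherwise a client could send its whole function.

\section{Main results}
\label{Sec:Main}
Given $0\le\mu<L\le\infty$ and $p_0,q_0>0$, put $\omega=2/(1-\mu/L)$ and define positive sequences by
\begin{equation}
\label{pq}
p_{n+1}=(\omega-1)p_n+\frac{\omega}{L}q_n,\qquad
q_{n+1}=(\omega-1)q_n+\omega\mu p_n,\qquad
\lambda_n=\frac{q_n}{p_n}.
\end{equation}
The method is given in Algorithm~\ref{Alg:OptFL}.

\begin{algorithm}[ht]
\caption{\OptFL{}}
\label{Alg:OptFL}
\begin{algorithmic}
\STATE Set $\theta^{(0)}=0$ and $\bzeta^{(0)}=\boldsymbol{0}$.
\FOR{$n=0,1,2,\dots$}
\STATE Each client $j$ computes and sends
\begin{equation}
\label{local}
x_j^{(n+1)}\approx\operatorname*{arg\,min}_{x\in\Omega}\Big\{f_j(x)-\ip{\zeta_j^{(n)}}{x}+\frac{\lambda_n}{2}\|x-\theta^{(n)}\|^2\Big\}.
\end{equation}
\STATE The server broadcasts $\bar x^{(n+1)}=\frac1N\sum_j x_j^{(n+1)}$. The parameter and the control variates become
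\begin{equation}
\label{update}
\begin{aligned}
\theta^{(n+1)}&=\bar x^{(n+1)}+\frac{\lambda_n}{\lambda_{n+1}}\big(\bar x^{(n+1)}-\theta^{(n)}\big),\\
\zeta_j^{(n+1)}&=\zeta_j^{(n)}+(\lambda_n+\lambda_{n+1})\big(\bar x^{(n+1)}-x_j^{(n+1)}\big).
\end{aligned}
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Like \DualFL{}, the method is deterministic, accepts any local solver, and exchanges one vector per client and round in each direction.
It is a Peaceman--Rachford iteration with a varying penalty; its predecessors are discussed in Section~\ref{Sec:Comparison}.

\subsection{Inexact local solvers}
We use two measures of local error.
The first is for $L=\infty$ and is a primal-dual gap, as in~\cite{PX}.
With $g_j=f_j-\frac\mu2\|\cdot\|^2$ and its convex conjugate $g_j^*$, let
\begin{equation}
\label{Gamma}
\Gamma^{n,j}(x)=g_j(x)+g_j^*(s)-\ip{s}{x},\qquad s=\zeta_j^{(n)}+\lambda_n\theta^{(n)}-(\lambda_n+\mu)x.
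\end{equation}
This quantity is nonnegative, and it is zero exactly when $x$ solves~\eqref{local}.
We write $\Gamma_n=\frac1N\sum_j\Gamma^{n,j}(x_j^{(n+1)})$.

The second measure is the distance to the local minimizer.
It applies for every $L$ and also covers the rounding of messages.

\begin{proposition}
\label{Prop:stable}
Let $(\theta^{(n)},\bzeta^{(n)})$ be the iterates with exact local solutions.
Let $(\tilde\theta^{(n)},\tilde\bzeta^{(n)})$ be those of a run in which every message is within distance $\tau$ of the minimizer of the local problem of that run.
Then
\[
\Big(q_n^2\|\tilde\theta^{(n)}-\theta^{(n)}\|^2+p_n^2\|\tilde\bzeta^{(n)}-\bzeta^{(n)}\|^2\Big)^{1/2}
\le\tau\sum_{k=1}^n(q_k+p_k\lambda_{k-1}).
\]
\end{proposition}

\subsection{Convergence theorems}
The next two theorems sharpen Theorems~3.2 and~3.3 of~\cite{PX} under the same assumptions on the cost functions.
In both, \OptFL{} is run with the parameters $\mu,L,p_0,q_0$ of the class.

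\begin{theorem}
\label{Thm:nonsmooth}
For a problem in $\mathcal{S}$ with $L=\infty$ and for all $n\ge0$, we have
\[
\|\theta^{(n)}-\theta^*\|^2\le\frac{1}{q_n^2}\Big(\Delta^2+4p_0^2\sum_{k=0}^{n-1}(\lambda_k+\mu)\Gamma_k\Big),
\qquad q_n=q_0+2\mu p_0n.
\]
In particular, exact local solutions give $\|\theta^{(n)}-\theta^*\|\le\Delta/q_n$.
If $\Gamma_k=\mathcal{O}((k+1)^{-2-\gamma})$ for some $\gamma>0$, then $\|\theta^{(n)}-\theta^*\|^2=\mathcal{O}(1/n^2)$.
\end{theorem}

\begin{theorem}
\label{Thm:smooth}
For a problem in $\mathcal{S}$ with $L<\infty$, put $\kappa=L/\mu$ and $\phi=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.
With exact local solutions, we have for all $n\ge0$
\[
\|\theta^{(n)}-\theta^*\|\le\frac{\Delta}{q_n},
\qquad q_n=q_0\cosh(n\phi)+p_0\sqrt{\mu L}\,\sinh(n\phi),
\]
and hence $E(\theta^{(n)})-E(\theta^*)\le L\Delta^2/(2q_n^2)$.
\end{theorem}

\subsection{Optimality among all protocols}
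Our main theorem says that the bound $\Delta/q_n$ cannot be improved.

\begin{theorem}
\label{Thm:lower}
There is a universal constant $C$ with the following property.
Let $n,\ell\ge1$, $N\ge2$, $\delta\in(0,1)$, and
\begin{equation}
\label{dimension}
d\ge C\,\frac{n^4}{\delta^2}\log\frac{nN\ell}{\delta}.
\end{equation}
For all $0<\mu<L\le\infty$, all $p_0,q_0,\Delta>0$, and every $(n,\ell)$-protocol, there is a problem in $\mathcal{S}$ on which, with probability at least $1-\delta$,
\[
\|\hat\theta-\theta^*\|\ge(1-\delta)\frac{\Delta}{q_n}.
\]
\end{theorem}

Condition~\eqref{dimension} does not involve $\mu$ or $L$, and it is logarithmic in $\ell$.
Thus, in high dimension, it does not help to send Hessians or any other polynomial amount of data.
Together with Proposition~\ref{Prop:stable}, the three theorems give the minimax error within the model of Definition~\ref{Def:protocol}.

\begin{corollary}
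\label{Cor:minimax}
Fix $n$, $N$, and the parameters of $\mathcal{S}$.
Let $\ell=\ell(d)$ satisfy $\ell/(d\log d)\to\infty$ and $\log\ell=o(d)$.
Then
\[
\lim_{d\to\infty}\ \inf_{(n,\ell)\text{-protocols}}\ \sup_{\mathcal{S}}\ \mathbb{E}\|\hat\theta-\theta^*\|=\frac{\Delta}{q_n}.
\]
\end{corollary}

\subsection{Local iteration complexity}
The lower bound allows unlimited local work, but a moderate amount suffices to approach it.

\begin{theorem}
\label{Thm:local}
Let $L=\infty$ and $\mu\ge0$, and suppose that each $g_j$ is $G$-Lipschitz.
For any integer $M_k\ge1$, a client can find $x_j^{(k+1)}$ with
\[
\Gamma^{k,j}(x_j^{(k+1)})\le\frac{32G^2}{(\lambda_k+\mu)M_k}
\]
using $M_k+1$ subgradient evaluations.
In the setting of Theorem~\ref{Thm:nonsmooth}, this gives
\[
\|\theta^{(n)}-\theta^*\|^2\le\frac1{q_n^2}\Big(\Delta^2+128p_0^2G^2\sum_{k=0}^{n-1}\frac1{M_k}\Big).
\]
\end{theorem}

Hence $M_k=\lceil(k+1)^{1+\gamma}\rceil$ preserves the rate $1/n^2$, whereas \cite[Theorem~3.4]{PX} uses $\mathcal{O}(N(k+1)^{4+\gamma})$ local iterations.
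For a given $n$, the choice $M_k=\lceil128p_0^2G^2n/(\delta\Delta^2)\rceil$ attains the optimal squared error up to the factor $1+\delta$.

\section{Extension to non-strongly convex problems}
\label{Sec:Non_strong}
Algorithm~\ref{Alg:OptFL} is well defined for $\mu=0$, so no regularization is needed.
If also $L=\infty$, the penalty is constant.
In this case we output an average of the iterates.

\begin{theorem}
\label{Thm:Lip_upper}
For a problem in $\mathcal{L}(G,R)$, run \OptFL{} with $\mu=0$, $L=\infty$, $p_0=1$, and $q_0=G/R$.
Then $\hat\theta=\frac{2}{2n+1}\sum_{k=1}^n\theta^{(k)}$ satisfies
\[
E(\hat\theta)-E(\theta^*)\le\frac{1}{2n+1}\Big(GR+2\sum_{k=0}^{n-1}\Gamma_k\Big).
\]
\end{theorem}

With the local solver of Theorem~\ref{Thm:local} and $M_k=M$, the right side is at most $GR(\frac1{2n+1}+\frac{32}{M})$.
The first term is again the best possible.

\begin{theorem}
\label{Thm:Lip_lower}
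Let $n,\ell,N,\delta,d$ be as in Theorem~\ref{Thm:lower}, and let $G,R>0$.
For every $(n,\ell)$-protocol, there is a problem in $\mathcal{L}(G,R)$ on which, with probability at least $1-\delta$,
\[
E(\hat\theta)-E(\theta^*)\ge(1-\delta)\frac{GR}{2n+1}.
\]
\end{theorem}

\begin{corollary}
\label{Cor:Lip_minimax}
For fixed $n,N,G,R$ and for $\ell(d)$ as in Corollary~\ref{Cor:minimax},
\[
\lim_{d\to\infty}\ \inf_{(n,\ell)\text{-protocols}}\ \sup_{\mathcal{L}(G,R)}\ \mathbb{E}\big[E(\hat\theta)-E(\theta^*)\big]=\frac{GR}{2n+1}.
\]
\end{corollary}

For smooth convex costs, \cite[Theorem~4.2]{PX} reaches gradient norm $\epsilon$ in $\mathcal{O}(\epsilon^{-1/2}\log(1/\epsilon))$ rounds.
We do not obtain the exact constant in this regime, but the exponent is optimal among all protocols.

\begin{corollary}
\label{Cor:smooth_convex}
Let $0<L,R<\infty$, and assume~\eqref{dimension} with $\delta=1/20$.
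For every $(n,\ell)$-protocol, there are convex $L$-smooth costs with $\|\theta^*\|\le R$ such that, with probability at least $19/20$,
\[
\|\nabla E(\hat\theta)\|\ge\frac{LR}{3(2n+1)^2},\qquad
E(\hat\theta)-E(\theta^*)\ge\frac{LR^2}{18(2n+1)^2}.
\]
\end{corollary}
\begin{proof}
Take $\mu=L/(2n+1)^2$, $p_0=1/\sqrt{\mu L}$, $q_0=1$, and $\Delta=R$.
Then $q_n=e^{n\phi}=(1+1/n)^n\le e$, so Theorem~\ref{Thm:lower} gives $\|\hat\theta-\theta^*\|\ge R/3$.
Both claims follow from the $\mu$-strong convexity of $E$.
\end{proof}

\section{Comparison with existing algorithms and convergence theory}
\label{Sec:Comparison}
\begin{table}[ht]
\centering
\small
\caption{Error bounds after $n$ rounds with exact local solutions. For $\mathcal{S}$, we take $(p_0,q_0)=(1,\mu)$. The last row is optimal among all protocols in high dimension.}
\label{Table:existing}
\medskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccc}
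Algorithm & Distance, $\mathcal{S}$, $L=\infty$ & Distance, $\mathcal{S}$, $L<\infty$ & Energy, $\mathcal{L}(G,R)$\\
\hline\hline
\DualFL{}~\cite{PX} & $\frac{2\Delta}{\mu(n+1)}$ & $\mathcal{O}\big((1-\kappa^{-1/2})^{n/2}\big)$ & no rate\\
\texttt{FedSplit}~\cite{PW} & -- & $\mathcal{O}(e^{-n\phi})$ & --\\
\texttt{FDR}~\cite{CJRA} & $(1+o(1))\frac{\Delta}{2\mu n}$ & -- & --\\
\texttt{MSPD}~\cite{SBBLM} & -- & -- & $\frac{GR}{n}$\\
\hline
\OptFL{} & $\frac{\Delta}{\mu(2n+1)}$ & $\frac{\Delta\sinh(\phi/2)}{\mu\sinh((n+1/2)\phi)}$ & $\frac{GR}{2n+1}$
\end{tabular}
\end{table}

Table~\ref{Table:existing} lists the closest upper bounds.
The constant for \DualFL{} results from inserting the standard \texttt{FISTA} estimate into the proof in~\cite{PX}.
The entry for \texttt{MSPD} refers to the complete graph and a domain of radius $R$.

The orders of our upper bounds are known, and the design of \OptFL{} draws on earlier splitting methods.
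When $\lambda_n$ is constant, it is Peaceman--Rachford splitting for the consensus problem, that is, \texttt{FedSplit}~\cite{PW}.
The contraction factor $e^{-\phi}$ for that splitting is given in~\cite{GB}, and ergodic $\mathcal{O}(1/n)$ bounds are given in~\cite{DY}.
Our change of variables $(x,\xi)\mapsto(x-\xi/L,\xi-\mu x)$ amounts to subtracting quadratics from a function and its conjugate, as in~\cite{THG,BR}.
Acceleration by a growing penalty appears in~\cite{CP}.
The fast Douglas--Rachford method (\texttt{FDR}) of~\cite{CJRA} already has the leading constant of Theorem~\ref{Thm:nonsmooth}, and that constant is shown there to be optimal in a proximal oracle model.
That $\mathcal{O}(n)$ local subgradient steps per round preserve the order of the rate is known from~\cite{LLZ,SBBLM}.
What we add on this side are bounds that are exact for each $n$.

For lower bounds, the closest work is~\cite{AS}.
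Under a span condition, it gives the orders $\sqrt\kappa\log(1/\epsilon)$, $1/\sqrt{\mu\epsilon}$, $1/\sqrt\epsilon$, and $1/\epsilon$ for the number of rounds needed to reach energy error $\epsilon$ in the four regimes considered here.
Without that condition, it treats one round with $\mathcal{O}(d^2)$ bits.
Later bounds of this kind also restrict the algorithm~\cite{SBBLM,KAK}, or limit its access to the costs to a bounded number of oracle calls~\cite{WS,NDDG}.
For unrestricted protocols, there are bounds on the total number of bits~\cite{TL,GLPSWY}.
There are also trade-offs between rounds and bits for convex set disjointness and linear programming in low dimension~\cite{KLMY,AKZ}.
These results do not give the convergence rates above.

Our lower bounds combine two existing techniques.
One is round elimination~\cite{MNSW}, in the form where each player's true input is hidden among independent decoys~\cite{ANRW}.
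The other is the construction of worst-case functions by convex interpolation~\cite{THG,DT}.
The new ingredient is the correlated Gaussian tree of Section~\ref{Sec:hard}, which joins the two without losing a constant.

One consequence concerns the value of local training.
With one gradient of $E$ per round, the optimal contraction factor for the distance is $1-1/\sqrt\kappa$; see~\cite{DT}.
With arbitrary local computation, it is $e^{-\phi}=1-2/(\sqrt\kappa+1)$.
For large $\kappa$ and in high dimension, local training therefore halves the worst-case number of rounds, and it cannot do more.

\section{Mathematical theory}
\label{Sec:Math}
The upper and lower bounds rest on the same identities for the recursion~\eqref{pq}.
We prove these first, then the upper bounds, and then the lower bounds.

\subsection{Identities for the parameters}
For $k\ge1$, put
\[
P_k=p_{k-1}+q_{k-1}/L,\qquad Q_k=q_{k-1}+\mu p_{k-1}.
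\]

\begin{lemma}
\label{Lem:identities}
We have
\begin{equation}
\label{PQ}
P_k=p_k-q_k/L,\qquad Q_k=q_k-\mu p_k,\qquad p_kq_{k-1}+p_{k-1}q_k=\omega P_kQ_k.
\end{equation}
For vectors $X,U$ in an inner product space,
\begin{equation}
\label{reflection}
\|q_{k-1}X+p_{k-1}U\|^2-\|q_kX-p_kU\|^2=\omega^2P_kQ_k\ip{U-\mu X}{X-U/L}.
\end{equation}
If $\mu>0$, then
\begin{equation}
\label{sum}
\sum_{k=1}^n\Big(\frac{\omega p_0^2}{p_{k-1}p_k}+\frac{\omega q_0^2}{q_{k-1}q_k}\Big)=\frac{q_n^2-q_0^2}{\mu p_nq_n}.
\end{equation}
\end{lemma}
\begin{proof}
To get~\eqref{PQ}, substitute~\eqref{pq} and use $\omega(1-\mu/L)=2$.
With $S=U-\mu X$ and $Y=X-U/L$, the two expressions for $(P_k,Q_k)$ give
\[
\tfrac\omega2(Q_kY+P_kS)=q_{k-1}X+p_{k-1}U,\qquad
\tfrac\omega2(Q_kY-P_kS)=q_kX-p_kU,
\]
and~\eqref{reflection} follows.

Evaluating $\mu P_k^2-Q_k^2/L$ with both expressions shows that $D=\mu p_k^2-q_k^2/L$ does not depend on $k$.
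By~\eqref{pq}, $p_{k-1}q_k-p_kq_{k-1}=\omega D$.
Hence $D$ times the left side of~\eqref{sum} equals
\[
p_0^2(\lambda_n-\lambda_0)+q_0^2\Big(\frac1{\lambda_0}-\frac1{\lambda_n}\Big)
=\frac{p_0^2q_n^2-q_0^2p_n^2}{p_nq_n}
=D\,\frac{q_n^2-q_0^2}{\mu p_nq_n}.
\]
This proves~\eqref{sum} for $D\ne0$.
The case $D=0$ follows by continuity in $(p_0,q_0)$.
\end{proof}

\subsection{Proofs of the upper bounds}
For a run of \OptFL{}, exact or not, define
\[
\xi_j^{(k)}=\zeta_j^{(k-1)}-\lambda_{k-1}(x_j^{(k)}-\theta^{(k-1)}).
\]
The point $x_j^{(k)}$ is the exact local minimizer if and only if $\xi_j^{(k)}\in\partial f_j(x_j^{(k)})$.
By~\eqref{update}, each $\bzeta^{(k)}$ has mean zero, and
\begin{equation}
\label{inout}
\begin{aligned}
q_{k-1}\bx^{(k)}+p_{k-1}\bxi^{(k)}&=q_{k-1}\theta^{(k-1)}+p_{k-1}\bzeta^{(k-1)},\\
q_k\bx^{(k)}-p_k\bxi^{(k)}&=q_k\theta^{(k)}-p_k\bzeta^{(k)}.
\end{aligned}
\end{equation}
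Fix $\theta\in\Omega$ and $\bzeta\in\Omega^N$ with mean zero, and let
\[
V_k=q_k^2\|\theta^{(k)}-\theta\|^2+p_k^2\|\bzeta^{(k)}-\bzeta\|^2.
\]
By orthogonality, $V_k=\|q_k(\theta^{(k)}-\theta)\pm p_k(\bzeta^{(k)}-\bzeta)\|^2$ for either sign.
Thus~\eqref{reflection} and~\eqref{inout} give
\begin{equation}
\label{energy}
V_{k-1}-V_k=\omega^2P_kQ_k\ip{U-\mu X}{X-U/L},\qquad X=\bx^{(k)}-\theta,\quad U=\bxi^{(k)}-\bzeta.
\end{equation}
For $x=x_j^{(k)}$, the vector $s$ in the definition of $\Gamma^{k-1,j}(x)$ is $\xi_j^{(k)}-\mu x_j^{(k)}$.
Since $g_j^*(s)\ge\ip{s}{\theta^*}-g_j(\theta^*)$, we also have
\begin{equation}
\label{eps_subgradient}
\ip{\xi_j^{(k)}-\mu x_j^{(k)}}{x_j^{(k)}-\theta^*}\ge g_j(x_j^{(k)})-g_j(\theta^*)-\Gamma^{k-1,j}(x_j^{(k)}).
\end{equation}

\begin{proof}[Proof of Theorems~\ref{Thm:nonsmooth} and~\ref{Thm:smooth}]
Take $(\theta,\bzeta)=(\theta^*,\bzeta^*)$, so that $V_0\le\Delta^2$.
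With exact local solutions, \eqref{monotone} and~\eqref{energy} give $V_k\le V_{k-1}$.
Hence $q_n\|\theta^{(n)}-\theta^*\|\le\Delta$.
For $L<\infty$, the recursion~\eqref{pq} reads
\[
q_{k+1}\pm\sqrt{\mu L}\,p_{k+1}=e^{\pm\phi}\big(q_k\pm\sqrt{\mu L}\,p_k\big),
\]
which gives the formula for $q_n$.
The energy bound follows from $L$-smoothness.

For $L=\infty$, we have $\omega=2$, $p_k=p_0$, $q_k=q_0+2\mu p_0k$, and $P_kQ_k=p_0^2(\lambda_{k-1}+\mu)$.
Since $\zeta_j^*-\mu\theta^*\in\partial g_j(\theta^*)$, inequality~\eqref{eps_subgradient} yields $\ip{U-\mu X}{X}\ge-\Gamma_{k-1}$.
Summing~\eqref{energy} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:stable}]
Let $e_k$ be the left side of the claimed inequality at index $k$.
Suppose first that the perturbed run solves its local problems exactly in round $k$.
Apply~\eqref{monotone}, \eqref{reflection}, and~\eqref{inout} to the difference of the two runs.
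This gives $e_k\le e_{k-1}$.
Moving each message by at most $\tau$ then moves $q_k\bx^{(k)}-p_k\bxi^{(k)}$ by at most $(q_k+p_k\lambda_{k-1})\tau$.
Thus $e_k\le e_{k-1}+(q_k+p_k\lambda_{k-1})\tau$ in general, and $e_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Lip_upper}]
Write $\lambda=G/R$ and $e=E(\hat\theta)-E(\theta^*)$.
Choose $\hat\xi_j\in\partial f_j(\hat\theta)$, let $\bar\xi$ be their mean, and put $\zeta_j=\hat\xi_j-\bar\xi$.
We use~\eqref{energy} with the pair $(\theta^*,\bzeta)$.
By~\eqref{eps_subgradient} and the inequality $f_j(x_j^{(k)})\ge f_j(\hat\theta)+\ip{\hat\xi_j}{x_j^{(k)}-\hat\theta}$,
\[
V_{k-1}-V_k=4\lambda\ip{\bxi^{(k)}-\bzeta}{\bx^{(k)}-\theta^*}
\ge4\lambda\big(e+\ip{\bar\xi}{\bar x^{(k)}-\hat\theta}-\Gamma_{k-1}\big).
\]
Since $2\bar x^{(k)}=\theta^{(k-1)}+\theta^{(k)}$ and $\theta^{(0)}=0$, we have $2\sum_{k=1}^n(\bar x^{(k)}-\hat\theta)=\hat\theta-\theta^{(n)}$.
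Therefore
\[
V_0-V_n\ge4\lambda ne+2\lambda\ip{\bar\xi}{\hat\theta-\theta^{(n)}}-4\lambda\sum_{k=0}^{n-1}\Gamma_k.
\]
On the other hand, $\|\bzeta\|^2\le G^2-\|\bar\xi\|^2$ and $\lambda\|\theta^*\|\le G$, so
\[
V_0-V_n\le2G^2-\|\bar\xi\|^2-\lambda^2\|\theta^{(n)}-\theta^*\|^2
\le2G^2-2\lambda\ip{\bar\xi}{\theta^{(n)}-\theta^*}.
\]
Combine the two bounds, use $\ip{\bar\xi}{\hat\theta-\theta^*}\ge e$, and divide by $2\lambda(2n+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:local}]
We apply the conditional gradient method to the local dual problem.
The argument is standard (cf.~\cite{Bach}), and we include it for the constant.
Write $g=g_j$, $\Gamma=\Gamma^{k,j}$, $\nu=\lambda_k+\mu$, $z=\zeta_j^{(k)}+\lambda_k\theta^{(k)}$, and
$E_{\mathrm d}(s)=g^*(s)+\frac1{2\nu}\|z-s\|^2$.
Starting from any subgradient $s_0$ of $g$, set
\[
u_i=\frac{z-s_i}{\nu},\qquad \hat s_i\in\partial g(u_i),\qquad
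s_{i+1}=s_i+\alpha_i(\hat s_i-s_i),\qquad\alpha_i=\frac4{i+4}.
\]
Let $e_i=E_{\mathrm d}(s_i)-\min E_{\mathrm d}$.
Weak duality gives $e_i\le\Gamma(u_i)$.
The convexity of $g^*$, the identity $g^*(\hat s_i)=\ip{\hat s_i}{u_i}-g(u_i)$, and the bound $\|\hat s_i-s_i\|\le2G$ give
\[
e_{i+1}\le e_i-\alpha_i\Gamma(u_i)+2\alpha_i^2G^2/\nu.
\]
In particular, $e_1\le2G^2/\nu$.
Using $\Gamma(u_i)\ge\frac12(e_i+\Gamma(u_i))$, we also obtain
\[
(i+3)(i+4)e_{i+1}\le(i+2)(i+3)e_i-2(i+3)\Gamma(u_i)+32G^2/\nu.
\]
Summing over $1\le i\le M=M_k$ gives $\sum_i2(i+3)\Gamma(u_i)\le(24+32M)G^2/\nu$.
The weights $2(i+3)$ add up to $M(M+7)$.
The function $\Gamma(u)=g(u)+g^*(z-\nu u)-\ip zu+\nu\|u\|^2$ is convex.
So the weighted average of $u_1,\dots,u_M$ has gap at most $32G^2/(\nu M)$.
It is computed from the $M+1$ subgradients $s_0,\hat s_0,\dots,\hat s_{M-1}$.
\end{proof}

\subsection{Random trees and round elimination}
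\label{Sec:trees}
Fix integers $m\ge1$ and $B\ge2$, and let $\mathcal{G}$ be the centered Gaussian law on $\R^m$ with covariance $I/m$.
Let
\[
Z_k=(v_{k,j}^*,w_{k,j}^*)_{j=1}^N\quad(1\le k\le n)\qquad\text{and}\qquad v_{n+1}^*\sim\mathcal{G}
\]
be $n+1$ independent random elements, with $(v_{k,j}^*,w_{k,j}^*)\sim\mathcal{G}\otimes\mathcal{G}$ for all $k,j$.
Within one $Z_k$, the dependence between different clients is arbitrary.
Let the indices $J_{k,j}$ be uniform on $\{1,\dots,B\}$, independent of each other and of the above.

We build the input of client $j$ backward.
Set $T_j^{(n+1)}=v_{n+1}^*$.
For $k=n,\dots,1$, set
\[
Y_{k,j}^*=(w_{k,j}^*,T_j^{(k+1)}),\qquad
T_j^{(k)}=(v_{k,j}^*,Y_{k,j,1},\dots,Y_{k,j,B}).
\]
Here $Y_{k,j,i}=Y_{k,j}^*$ for $i=J_{k,j}$.
The other $B-1$ entries are \emph{decoys}: fresh copies of $Y_{k,j}^*$, independent of each other and of everything else.

Thus $T_j=T_j^{(1)}$ is a $B$-ary tree of depth $n$.
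Its root carries a vector $v_1$, and each node of depth $k\ge1$ carries two vectors $w_k$ and $v_{k+1}$.
We call these vectors \emph{labels}.
A tree has at most $4B^n$ labels, and by induction they are independent with law $\mathcal{G}$.
For a leaf $a\in\{1,\dots,B\}^n$, let $v_k(a)$ and $w_k(a)$ be the labels on the path to $a$; we suppress the index $j$.
Note that $v_k(a)$ depends on $a_1,\dots,a_{k-1}$, while $w_k(a)$ depends on $a_1,\dots,a_k$.
The path to the \emph{planted leaf} $(J_{1,j},\dots,J_{n,j})$ carries the starred vectors.
The client is not told which leaf is planted.

\begin{lemma}
\label{Lem:elimination}
Suppose that an $(n,\ell)$-protocol is run on the inputs $T_1,\dots,T_N$ and outputs $u\in\R^m$.
Then, for $\eta>0$,
\[
\mathbb{P}\big(\ip{u}{v_{n+1}^*}>\eta\|u\|\big)\le e^{-m\eta^2/2}+n\sqrt{N\ell/B}.
\]
\end{lemma}
\begin{proof}
Let $\pi_k$ be the supremum of this probability over all $(n+1-k,\ell)$-protocols with inputs $(T_j^{(k)})_{j=1}^N$.
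With no rounds, $u$ is independent of $v_{n+1}^*$, so the Gaussian tail bound gives $\pi_{n+1}\le e^{-m\eta^2/2}$.
It remains to show that $\pi_k\le\pi_{k+1}+\sqrt{N\ell/B}$.

Take a protocol for the inputs $T_j^{(k)}$.
By conditioning on its seed, we may assume that it is deterministic.
Abbreviate $v_j=v_{k,j}^*$, $J_j=J_{k,j}$, $Y_j^*=Y_{k,j}^*$, and $Y_{j,i}=Y_{k,j,i}$.
The first message $\Pi_j$ of client $j$ is a function of the independent variables $v_j,Y_{j,1},\dots,Y_{j,B}$.
Let $K_j(\cdot\mid v)$ be its law given $v_j=v$.
Let $K_j(\cdot\mid v,i,y)$ be its law given $v_j=v$ and $Y_{j,i}=y$.
The variables $v_j$, $J_j$, and $Y_j^*$ are independent, and $Y_j^*$ has the law of $Y_{j,i}$.
Hence, with $\mathrm{KL}$ for relative entropy and $\mathrm I$ for mutual information,
\begin{equation}
\label{KL}
\mathbb{E}\,\mathrm{KL}\big(K_j(\cdot\mid v_j,J_j,Y_j^*)\,\big\|\,K_j(\cdot\mid v_j)\big)
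=\frac1B\sum_{i=1}^B\mathrm I(\Pi_j;Y_{j,i}\mid v_j)\le\frac{\ell\log2}{B}.
\end{equation}
Indeed, by independence and the chain rule, the sum is at most $\mathrm I(\Pi_j;Y_{j,1},\dots,Y_{j,B}\mid v_j)$, which is at most the entropy of $\Pi_j$.

Let $W=(Z_k,(J_j)_j,(T_j^{(k+1)})_j,v_{n+1}^*)$.
The decoys added at step $k$ are independent of $W$ and independent across clients.
So a run of the protocol can be generated as follows.
\begin{enumerate}
\item Draw $W$.
\item Independently for each $j$, draw $\Pi_j$ from $K_j(\cdot\mid v_j,J_j,Y_j^*)$.
\item Independently for each $j$, draw the $B-1$ decoys of client $j$ from their conditional law given $(v_j,J_j,Y_j^*,\Pi_j)$. If the value of $\Pi_j$ has conditional probability zero, use fixed decoys.
\item Run the remaining rounds, taking $\Pi_1,\dots,\Pi_N$ as the first messages.
\end{enumerate}
Now change step~2 by drawing $\Pi_j$ from $K_j(\cdot\mid v_j)$.
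In both versions the messages are independent given $W$.
By~\eqref{KL}, the relative entropy of the original law of $(W,\Pi_1,\dots,\Pi_N)$ with respect to the new one is at most $N\ell\log2/B$.
By Pinsker's inequality, their total variation distance is at most $\sqrt{N\ell/B}$.
Steps~3 and~4 are unchanged, so the probability of our event changes by at most this amount.

In the new experiment, $(Z_k,(J_j)_j,(\Pi_j)_j)$ is independent of $((T_j^{(k+1)})_j,v_{n+1}^*)$.
It can therefore be made part of the common seed.
Client $j$ can carry out step~3 from $T_j^{(k+1)}$ and the seed, without communication.
The new experiment is thus an $(n-k,\ell)$-protocol with inputs $(T_j^{(k+1)})_j$, and its probability of success is at most $\pi_{k+1}$.
\end{proof}

\subsection{Construction of hard problems}
\label{Sec:hard}
In this subsection, $0\le\mu<L\le\infty$.
Given $n,\ell,N,\delta,d$ satisfying~\eqref{dimension}, set
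\[
m=\Big\lfloor\frac{d}{n+1}\Big\rfloor,\qquad
B=\Big\lceil\frac{4n^2N\ell}{\delta^2}\Big\rceil,\qquad
\eta=\frac{\delta}{8(n+2)},\qquad
t=\frac{1-4\eta}{1+4\eta}.
\]
Since $t\ge1-8\eta$, we have
\begin{equation}
\label{t}
t^{n+2}\ge1-\delta,\qquad t\le1-4\eta,\qquad(1+2\eta)t\le1.
\end{equation}
We choose the universal constant in~\eqref{dimension} so large that $m\ge8\eta^{-2}(2n+3)\log B$.
For $\theta\in\Omega$, let $\theta^{[1]},\dots,\theta^{[n+1]}$ be its first $n+1$ blocks of $m$ coordinates.
A vector specified by these blocks is padded with zeros.

Put $r_k=(p_kq_k)^{-1/2}$ and $\sigma_k=(t^k/(P_kQ_k))^{1/2}$.
For $1\le k\le n$ and $v,w\in\R^m$, define
\begin{equation}
\label{xg}
\mathsf{x}_k(v,w)=\sigma_k(p_{k-1}r_{k-1}v+p_kr_kw),\qquad
\mathsf{g}_k(v,w)=\sigma_k(-q_{k-1}r_{k-1}v+q_kr_kw).
\end{equation}
These will be the $k$th blocks of a candidate solution and of a subgradient there.
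By~\eqref{PQ},
\begin{equation}
\label{ys}
\mathsf{y}_k:=\mathsf{x}_k-\mathsf{g}_k/L=\sigma_kP_k(r_kw+r_{k-1}v),\qquad
\mathsf{s}_k:=\mathsf{g}_k-\mu\mathsf{x}_k=\sigma_kQ_k(r_kw-r_{k-1}v).
\end{equation}
The two rows of coefficients in~\eqref{xg} are orthogonal, because $p_iq_ir_i^2=1$.
By~\eqref{PQ}, their squared lengths are
\begin{equation}
\label{variances}
\frac{t^k\omega}{q_{k-1}q_k}\qquad\text{and}\qquad\frac{t^k\omega}{p_{k-1}p_k}.
\end{equation}
So the map $(\mathsf{x}_k,\mathsf{g}_k)$ is invertible, and it sends $\mathcal{G}\otimes\mathcal{G}$ to a product $\mathcal{G}_k'\otimes\mathcal{G}_k''$ of centered Gaussian laws.

We now specify $Z_k$.
Draw $x_k^*\sim\mathcal{G}_k'$.
Independently, draw $N$ independent vectors from $\mathcal{G}_k''$, subtract their mean, and multiply by $\sqrt{N/(N-1)}$.
The resulting vectors $\xi_{k,1}^*,\dots,\xi_{k,N}^*$ each have law $\mathcal{G}_k''$.
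Define $(v_{k,j}^*,w_{k,j}^*)$ as the preimage of $(x_k^*,\xi_{k,j}^*)$ under $(\mathsf{x}_k,\mathsf{g}_k)$.
This pair has law $\mathcal{G}\otimes\mathcal{G}$, as Section~\ref{Sec:trees} requires, and
\begin{equation}
\label{planted}
\mathsf{x}_k(v_{k,j}^*,w_{k,j}^*)=x_k^*,\qquad
\mathsf{g}_k(v_{k,j}^*,w_{k,j}^*)=\xi_{k,j}^*,\qquad
\sum_{j=1}^N\xi_{k,j}^*=0.
\end{equation}
Let $T_1,\dots,T_N$ be the resulting trees.

Call the trees \emph{regular} if, within each tree, every label $z$ satisfies $|\|z\|^2-1|\le\eta$ and any two different labels $z,z'$ satisfy $|\ip z{z'}|\le\eta$.

\begin{lemma}
\label{Lem:event}
Let each $f_j$ be a measurable function of $T_j$, and let $\hat\theta$ be the output of an $(n,\ell)$-protocol.
There is a realization of the construction with regular trees for which, with probability at least $1-\delta$ over the seed,
\begin{equation}
\label{uncorrelated}
\ip{\hat\theta^{[n+1]}}{v_{n+1}^*}\le\eta\|\hat\theta^{[n+1]}\|.
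\end{equation}
\end{lemma}
\begin{proof}
For $z\sim\mathcal{G}$ and $\eta\in(0,1)$, we have $\mathbb{P}(|\|z\|^2-1|>\eta)\le2e^{-m\eta^2/8}$; see~\cite[Example~2.11]{Wainwright}.
Applying this to $(z\pm z')/\sqrt2$ gives $\mathbb{P}(|\ip z{z'}|>\eta)\le4e^{-m\eta^2/8}$ for independent $z,z'\sim\mathcal{G}$.
By a union bound, regularity fails with probability at most $2N(4B^n)^2e^{-m\eta^2/8}$.
By Lemma~\ref{Lem:elimination}, the probability that regularity or~\eqref{uncorrelated} fails is at most
\[
33NB^{2n}e^{-m\eta^2/8}+n\sqrt{N\ell/B}\le\frac{33N}{B^3}+\frac\delta2\le\delta,
\]
where we used $N/B\le\delta/4$ and $B\ge8$.
The seed is independent of the construction, so Fubini's theorem gives the required realization.
\end{proof}

For a leaf $a$ of $T_j$, write $\mathsf{x}_k(a)=\mathsf{x}_k(v_k(a),w_k(a))$, and similarly for $\mathsf{g}_k$, $\mathsf{y}_k$, and $\mathsf{s}_k$.
Define the affine function
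\[
A_a(y)=\sum_{k=1}^n\Big(\ip{\mathsf{s}_k(a)}{y^{[k]}}-t^kr_{k-1}r_k\ip{v_k(a)}{w_k(a)}\Big),\qquad y\in\Omega.
\]
The next lemma shows that each of these functions exceeds all the others at its own point.

\begin{lemma}
\label{Lem:margin}
Suppose that the trees are regular.
For each leaf $a$ and $1\le k\le n$,
\begin{equation}
\label{norms}
\|\mathsf{x}_k(a)\|^2\le\frac{\omega}{q_{k-1}q_k},\qquad
\|\mathsf{g}_k(a)\|^2\le\frac{\omega}{p_{k-1}p_k}.
\end{equation}
If $a\ne b$ are leaves of the same tree and $y^{[k]}=\mathsf{y}_k(b)$ for $1\le k\le n$, then
\begin{equation}
\label{margin}
A_b(y)-A_a(y)\ge(1+4\eta)\,t^{n+1}r_n^2.
\end{equation}
\end{lemma}
\begin{proof}
For different labels $v,w$ and scalars $\alpha,\beta$, regularity gives $\|\alpha v+\beta w\|^2\le(1+2\eta)(\alpha^2+\beta^2)$.
Together with~\eqref{t} and~\eqref{variances}, this proves~\eqref{norms}.

For a fixed $k$, write $(v,w)=(v_k(a),w_k(a))$ and $(v',w')=(v_k(b),w_k(b))$.
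By~\eqref{ys}, the $k$th term of $A_b(y)-A_a(y)$ equals
\[
t^k\Big(r_k^2\ip{w'-w}{w'}-r_{k-1}^2\ip{v'-v}{v'}-r_{k-1}r_k\ip{v'-v}{w+w'}\Big).
\]
Let $i$ be the first index with $a_i\ne b_i$.
For $k<i$, the term is zero.
For $k=i$, we have $v=v'$, while $w$ and $w'$ are different labels.
So the term is at least $(1-2\eta)t^ir_i^2\ge(1-4\eta)t^ir_i^2$.
For $k>i$, all four labels are different.
Using $4r_{k-1}r_k\le2(r_{k-1}^2+r_k^2)$, we see that the term is at least
\[
t^k\big((1-4\eta)r_k^2-(1+4\eta)r_{k-1}^2\big)=(1-4\eta)\big(t^kr_k^2-t^{k-1}r_{k-1}^2\big).
\]
These lower bounds telescope to $(1-4\eta)t^nr_n^2=(1+4\eta)t^{n+1}r_n^2$.
\end{proof}

\subsection{Proofs of the lower bounds and the minimax formulas}

\begin{proof}[Proof of Theorem~\ref{Thm:lower}]
Replacing each $f_j$ by $\alpha^2f_j(\cdot/\alpha)$ with $\alpha>0$ preserves $\mathcal{F}_{\mu,L}$ and multiplies primal-dual solutions by $\alpha$.
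So we may assume that $\Delta^2=q_n/(\mu p_n)$.
Define $c>0$ by
\[
c^2=\frac{t^{n+1}r_n^2}{\mu}=t^{n+1}\frac{\Delta^2}{q_n^2}.
\]

\emph{The cost functions.}
With the maximum taken over the leaves of $T_j$, let
\[
h_j(y)=\max_a\big\{A_a(y)-\mu c\ip{v_{n+1}(a)}{y^{[n+1]}}\big\}.
\]
If $L=\infty$, put $f_j=\frac\mu2\|\cdot\|^2+h_j$.
If $L<\infty$, put $\beta=1-\mu/L$ and
\[
f_j(\theta)=\frac\mu2\|\theta\|^2+\frac1\beta\min_{y\in\Omega}\Big\{h_j(y)+\frac L2\|y-\beta\theta\|^2\Big\}.
\]
The second term is a rescaled Moreau envelope, so it is convex and $\beta L$-smooth.
In both cases $f_j\in\mathcal{F}_{\mu,L}$, and $f_j$ depends continuously on $T_j$ and on no other random variable.
Moreover,
\begin{equation}
\label{transfer}
\xi-\mu x\in\partial h_j(x-\xi/L)\quad\Longrightarrow\quad\xi\in\partial f_j(x).
\end{equation}
This is clear for $L=\infty$.
For $L<\infty$, put $y=x-\xi/L$ and $s=\xi-\mu x$, so that $s=L(\beta x-y)$.
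The hypothesis says that $y$ attains the minimum in the definition of $f_j(x)$.
Hence $\nabla f_j(x)=\mu x+s=\xi$.

\emph{The solution.}
Fix the realization given by Lemma~\ref{Lem:event}, and let
\begin{equation}
\label{solution}
\theta^*=(x_1^*,\dots,x_n^*,cv_{n+1}^*),\qquad
\zeta_j^*=(\xi_{1,j}^*,\dots,\xi_{n,j}^*,0).
\end{equation}
Let $b$ be the planted leaf of $T_j$.
By~\eqref{planted}, the point $y=\theta^*-\zeta_j^*/L$ has blocks $\mathsf{y}_1(b),\dots,\mathsf{y}_n(b),cv_{n+1}(b)$.
Also, $\zeta_j^*-\mu\theta^*$ is the gradient of the affine function indexed by $b$ in $h_j$.
By~\eqref{margin}, at $y$ this function exceeds the one indexed by $a\ne b$ by at least
\[
(1+4\eta)\mu c^2-\mu c^2\ip{v_{n+1}(b)-v_{n+1}(a)}{v_{n+1}(b)}\ge2\eta\mu c^2>0.
\]
Thus $\zeta_j^*\in\partial f_j(\theta^*)$ by~\eqref{transfer}.
Since $\sum_j\zeta_j^*=0$, the pair~\eqref{solution} is a primal-dual solution.
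By~\eqref{t}, we have $\|cv_{n+1}^*\|^2\le1/(\mu p_nq_n)$.
Hence~\eqref{norms} and~\eqref{sum} give
\[
p_0^2\|\bzeta^*\|^2+q_0^2\|\theta^*\|^2\le\frac{q_n^2-q_0^2}{\mu p_nq_n}+\frac{q_0^2}{\mu p_nq_n}=\Delta^2,
\]
so the problem lies in $\mathcal{S}$.

\emph{The error.}
Let $u=\hat\theta^{[n+1]}$.
Whenever~\eqref{uncorrelated} holds,
\[
\|\hat\theta-\theta^*\|^2\ge\|u-cv_{n+1}^*\|^2\ge\|u\|^2-2c\eta\|u\|+c^2(1-\eta)\ge c^2(1-\eta-\eta^2).
\]
By~\eqref{t}, this is at least $t^{n+2}\Delta^2/q_n^2\ge(1-\delta)\Delta^2/q_n^2$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Lip_lower}]
By rescaling arguments and values, we may assume that $G=R=\sqrt{2n+1}$.
We must then show that the energy error is at least $1-\delta$.
Use Section~\ref{Sec:hard} with $\mu=0$, $L=\infty$, and $p_0=q_0=1$.
Then $\omega=2$, $p_k=q_k=r_k=1$, $\mathsf{y}_k=\mathsf{x}_k$, and $\mathsf{s}_k=\mathsf{g}_k$.
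Put $c=t^{(n+1)/2}$ and define
\[
\psi_v(u)=c\max\big\{0,\ \ip{v}{cv-u},\ \|u\|-c\|v\|\big\},\qquad
f_j(\theta)=\max_a\big\{A_a(\theta)+\psi_{v_{n+1}(a)}(\theta^{[n+1]})\big\}.
\]
Fix the realization given by Lemma~\ref{Lem:event}, and define $(\theta^*,\bzeta^*)$ by~\eqref{solution} with this $c$.

For each label $v$, the function $\psi_v$ is convex and $1$-Lipschitz, since $c^2(1+\eta)\le1$.
By~\eqref{norms}, $A_a$ is $\sqrt{2n}$-Lipschitz, and it depends only on the first $n$ blocks.
So $f_j$ is convex and $\sqrt{2n+1}$-Lipschitz.
Likewise, $\|\theta^*\|^2\le2n+1$.

Let $b$ be the planted leaf of $T_j$, and write $v^*=v_{n+1}^*$.
We have $\psi_{v^*}(cv^*)=0$, and regularity gives $\psi_{v_{n+1}(a)}(cv^*)\le(1+2\eta)c^2$ for $a\ne b$.
By~\eqref{margin}, it follows that $f_j(\theta^*)=A_b(\theta^*)$.
Keeping only the term $b$ in the maximum, we obtain
\[
f_j(\theta)\ge f_j(\theta^*)+\ip{\zeta_j^*}{\theta-\theta^*}+\psi_{v^*}(\theta^{[n+1]}),\qquad\theta\in\Omega.
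\]
Averaging over $j$ gives $E(\theta)-E(\theta^*)\ge\psi_{v^*}(\theta^{[n+1]})\ge0$.
Thus $\theta^*$ is a minimizer, and the problem lies in $\mathcal{L}(G,R)$.

Let $u=\hat\theta^{[n+1]}$ satisfy~\eqref{uncorrelated}.
If $\|u\|\ge3c$, the third entry in the definition of $\psi_{v^*}$ gives $\psi_{v^*}(u)\ge c^2$.
Otherwise, the second entry gives $\psi_{v^*}(u)\ge c^2(1-\eta)-3c^2\eta$.
In both cases, $\psi_{v^*}(u)\ge t^{n+2}\ge1-\delta$ by~\eqref{t}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{Cor:minimax} and~\ref{Cor:Lip_minimax}]
Fix $\delta\in(0,1)$.
Since $\log\ell=o(d)$, condition~\eqref{dimension} holds for large $d$.
By Theorems~\ref{Thm:lower} and~\ref{Thm:Lip_lower}, the minimax error is then at least $(1-\delta)^2$ times the claimed limit.

Conversely, fix $\tau>0$.
Run \OptFL{} with each exact local minimizer rounded to the grid $(\tau/\sqrt d)\mathbb{Z}^d$.
In the rest of the proof, constants are independent of $d$ and of the problem in the class.
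In both classes, there is a primal-dual solution of norm bounded by a constant.
With respect to this solution, the unrounded run satisfies $V_k\le V_0$ by~\eqref{monotone} and~\eqref{energy}.
By Proposition~\ref{Prop:stable}, the first $n$ iterates of the rounded run are therefore bounded by a constant.
So are its messages, since~\eqref{inout} expresses them linearly in terms of the iterates.
Each message thus takes $\mathcal{O}(d\log d)$ bits, which is at most $\ell$ for large $d$.

By Proposition~\ref{Prop:stable}, rounding moves the output by at most a constant multiple of $\tau$.
In the class $\mathcal{L}(G,R)$, the same holds for its energy, because $E$ is $G$-Lipschitz.
Apply Theorems~\ref{Thm:nonsmooth}, \ref{Thm:smooth}, and~\ref{Thm:Lip_upper}, and let $\delta,\tau\to0$.
\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}
We found the high-dimensional minimax error of $n$-round federated learning in three convex regimes.
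It is $\Delta/q_n$ in distance for strongly convex costs, smooth or not, and $GR/(2n+1)$ in energy for Lipschitz convex costs.
One deterministic algorithm that sends a single vector per client and round attains all three values.
Randomization, longer messages of subexponential length, and further local computation do not improve them.

\subsection{Limitations and future works}
The lower bounds need a dimension of order $n^4$, up to a logarithmic factor.
Some condition on the dimension is unavoidable, since cutting-plane methods converge linearly in fixed dimension, but we do not claim that the exponent $4$ is sharp.
The hard functions have $B^n$ pieces and are not quadratic.
Our results therefore leave the question of Arjevani and Shamir open for quadratic costs with messages of $o(d^2)$ bits.

For smooth non-strongly convex costs, we obtained only the order of the lower bound.
Client sampling is not covered.
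Finally, all statements concern the worst case, and we report no numerical experiments.

\begin{thebibliography}{99}
\small
\bibitem{ANRW} N.~Alon, N.~Nisan, R.~Raz, and O.~Weinstein, \emph{Welfare maximization with limited interaction}, FOCS, 2015.
\bibitem{AS} Y.~Arjevani and O.~Shamir, \emph{Communication complexity of distributed convex learning and optimization}, NeurIPS, 2015; arXiv:1506.01900.
\bibitem{AKZ} S.~Assadi, N.~Karpov, and Q.~Zhang, \emph{Distributed and streaming linear programming in low dimensions}, arXiv:1903.05617, 2019.
\bibitem{Bach} F.~Bach, \emph{Duality between subgradient and conditional gradient methods}, SIAM J. Optim., 25 (2015).
\bibitem{BR} L.~Brice\~no-Arias and F.~Rold\'an, \emph{Optimal leveraging of smoothness and strong convexity for Peaceman--Rachford splitting}, arXiv:2601.12190, 2026.
\bibitem{CP} A.~Chambolle and T.~Pock, \emph{A first-order primal-dual algorithm for convex problems with applications to imaging}, J. Math. Imaging Vision, 40 (2011).
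\bibitem{CJRA} G.~M.~Chari, U.~Jang, E.~K.~Ryu, and B.~A\c{c}{\i}kme\c{s}e, \emph{Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions}, preprint, 2026. (Cited from memory; no proof here depends on it.)
\bibitem{DY} D.~Davis and W.~Yin, \emph{Convergence rate analysis of several splitting schemes}, arXiv:1406.4834, 2014.
\bibitem{DT} Y.~Drori and A.~Taylor, \emph{On the oracle complexity of smooth strongly convex minimization}, J. Complexity, 68 (2022).
\bibitem{GLPSWY} M.~Ghadiri, Y.~T.~Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff, and G.~Ye, \emph{Improving the bit complexity of communication for distributed convex optimization}, arXiv:2403.19146, 2024.
\bibitem{GB} P.~Giselsson and S.~Boyd, \emph{Linear convergence and metric selection for Douglas--Rachford splitting and ADMM}, IEEE Trans. Automat. Control, 62 (2017).
\bibitem{KLMY} D.~M.~Kane, R.~Livni, S.~Moran, and A.~Yehudayoff, \emph{On communication complexity of classification problems}, arXiv:1711.05893, 2017.
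\bibitem{KAK} N.~Kluger, A.~Attia, and T.~Koren, \emph{Near-optimal decentralized stochastic convex optimization over networks}, arXiv:2606.04757, 2026.
\bibitem{LLZ} G.~Lan, S.~Lee, and Y.~Zhou, \emph{Communication-efficient algorithms for decentralized and stochastic optimization}, Math. Program., 180 (2020).
\bibitem{MMRHA} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, \emph{Communication-efficient learning of deep networks from decentralized data}, AISTATS, 2017.
\bibitem{MNSW} P.~B.~Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson, \emph{On data structures and asymmetric communication complexity}, J. Comput. System Sci., 57 (1998).
\bibitem{MMSR} K.~Mishchenko, G.~Malinovsky, S.~Stich, and P.~Richt\'arik, \emph{ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!}, ICML, 2022.
\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
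\bibitem{NDDG} K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov, \emph{The minimax complexity of federated optimization under interpolation: The role of oracle models}, arXiv:2610.38354, 2026.
\bibitem{PX} J.~Park and J.~Xu, \emph{DualFL: A duality-based federated learning algorithm with communication acceleration in the general convex regime}, arXiv:2305.10294, 2023.
\bibitem{PW} R.~Pathak and M.~J.~Wainwright, \emph{FedSplit: An algorithmic framework for fast federated optimization}, NeurIPS, 2020; arXiv:2005.05238.
\bibitem{SBBLM} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, and L.~Massouli\'e, \emph{Optimal algorithms for non-smooth distributed optimization in networks}, NeurIPS, 2018; arXiv:1806.00291.
\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx, and F.~Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program., 161 (2017).
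\bibitem{TL} J.~N.~Tsitsiklis and Z.-Q.~Luo, \emph{Communication complexity of convex optimization}, J. Complexity, 3 (1987).
\bibitem{Wainwright} M.~J.~Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}, Cambridge University Press, 2019.
\bibitem{WS} B.~Woodworth and N.~Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, NeurIPS, 2016.
\end{thebibliography}
\end{document}
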